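# A SHORT PROOF OF DUPAČ'S THEOREM ON DYNAMIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** V. Dupač [3] added a correction for trend to the Robbins-Monro procedure, so that it could follow a root $\theta_n$ moving almost linearly in time. His main result ([3], Theorem 1) assumes a regression function lying between two lines of positive slope through the root, bounded conditional variances, a square-integrable starting point, steps $a/n^\alpha$ with $\frac12<\alpha<1$, and a residual trend $O(n^{-\omega})$ with $\omega>\alpha$. It concludes that the mean square error is $O(n^{-\alpha}+n^{-2(\omega-\alpha)})$. Section 2 proves this theorem from first principles in two short steps, for all $0<\alpha<1$.

The proof in [3] expands a square into six terms, removes a first absolute moment by an inequality with an $n$-dependent parameter, separates two cases, and ends with a lemma of K. L. Chung [1]. The method was later extended to more general trends by Uosaki [8] and to several dimensions by Sorour [7]; see [2] for recent work on tracking.

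The shortest earlier route to the theorem that I know is assembled from later papers and has three parts:

(i) bound the effect of one step by a mean-square contraction;

(ii) make this bound linear in the mean square error, using $(u+v)^2\le u^2/t+v^2/(1-t)$ with a weight $t$ tuned to the contraction, as Vlaski, Rizk and Sayed do ([9], formula (8));

(iii) solve the linear recursion by Chung's lemma, or by an induction with a suitably chosen constant and starting index (compare [4], Lemma 3.1, and [5], Theorem 2.1 and Lemma 2.4).

The proof below keeps (i) and needs neither (ii) nor (iii). We look at the one-step bound only when the normalized error sets a new record, and divide it by its own left-hand side. If the normalized error were unbounded, the trend and the noise would be negligible at these times compared with the contraction, and no record could be set. No auxiliary constant or weight is chosen, no cases are separated, and no lemma on recursions is used. Unlike the inductions in (iii), the argument gives no explicit constant in the $O$-estimate; Dupač's theorem asserts none.

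The ingredients have precedents. The triangle inequality in $L_2$ is applied to a moving optimum by Wilson, Veeravalli and Nedić ([10], Section 3.1). That a sequence is forced to decrease when it is too large is a usual idea in proofs of Chung-type lemmas (see [6], Lemma 1), and testing an inequality at a maximum is the familiar device of maximum principles. The contribution here is to make that test directly on the nonlinear one-step bound, which I have not seen done for this problem.

Sections 3 to 5 are not needed for the main theorem. They obtain Theorems 2 and 3 of [3], and the mean-square part of its Theorem 4, in the same way.

We write $\|z\|=(E[z^2])^{1/2}$. Conditional means and variances at step $n$ are taken given $x_1,\dots,x_n$.

**2. The Robbins-Monro method with correction for trend.** We are given a Borel function $M$ on the real line and real numbers $\theta_1,\theta_2,\dots$, with $M(\theta_1)=0$. The regression function at time $n$ is $M_n(x)=M(x-\theta_n+\theta_1)$. Starting from a random variable $x_1$ and using positive steps $a_n$, Dupač's procedure forms

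$$x_n^*=(1+n^{-1})x_n,\qquad x_{n+1}=x_n^*-a_ny_n^*, \tag{1}$$

where the observations satisfy

$$E[y_n^*\mid x_1,\dots,x_n]=M_{n+1}(x_n^*),\qquad \operatorname{Var}[y_n^*\mid x_1,\dots,x_n]\le\sigma^2. \tag{2}$$

The residual trend is $d_n=\theta_{n+1}-(1+n^{-1})\theta_n$.

THEOREM 1. *In the scheme* (1), (2), *let $E[x_1^2]<\infty$, and assume that*

$$0<K_0\le \frac{M(x)}{x-\theta_1}\le K_1\quad\text{for all } x\ne\theta_1, \tag{3}$$

$$a_n=a/n^\alpha,\qquad a>0,\quad 0<\alpha<1, \tag{4}$$

$$d_n=O(n^{-\omega}),\qquad \omega>\alpha. \tag{5}$$

*Then*

$$E[(x_n-\theta_n)^2]=O(n^{-2\beta}),\qquad\text{where }\ \beta=\min(\tfrac12\alpha,\ \omega-\alpha). \tag{6}$$

*In particular, $x_n-\theta_n$ tends to zero in mean square.*

Condition (3), with $M(\theta_1)=0$, is equivalent to conditions (6) and (7) of [3]. The exponent $2\beta$ equals $\alpha$ when $\omega\ge\frac32\alpha$ and $2(\omega-\alpha)$ otherwise, so both of Dupač's rates are contained in our (6).

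PROOF. Put $e_n=\|x_n-\theta_n\|$. Every $e_n$ is finite, since by (2) and (3) a step of (1) preserves square integrability.

*One step.* The error after the correction for trend is

$$u_n=x_n^*-\theta_{n+1}=(1+n^{-1})(x_n-\theta_n)-d_n .$$

The next error $x_{n+1}-\theta_{n+1}=u_n-a_ny_n^*$ has conditional variance at most $\sigma^2a_n^2$ and conditional mean $u_n-a_nM(\theta_1+u_n)$. Once $K_1a_n\le1$, (3) bounds this mean in absolute value by $(1-K_0a_n)|u_n|$. Add the squared mean and the variance, take expectations, and apply the triangle inequality to $\|u_n\|$. For all large $n$ this gives

$$e_{n+1}^2\le(1-K_0a_n)^2\{(1+n^{-1})e_n+|d_n|\}^2+\sigma^2a_n^2. \tag{7}$$

*Records.* Suppose that the sequence $n^\beta e_n$ is unbounded. Then $(n+1)^\beta e_{n+1}$ exceeds all earlier terms for infinitely many $n$, and it tends to infinity along these $n$. Let $n\to\infty$ through these values only, so that $e_n/e_{n+1}\le(1+n^{-1})^\beta$ and $1/e_{n+1}=o(n^\beta)$. Using in turn $\alpha<1$, $\beta\le\omega-\alpha$ and $2\beta\le\alpha$, we find

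$$(1+n^{-1})\frac{e_n}{e_{n+1}}\le 1+o(a_n),\qquad \frac{|d_n|}{e_{n+1}}=o(a_n),\qquad \frac{a_n^2}{e_{n+1}^2}=o(a_n).$$

Division of (7) by $e_{n+1}^2$ therefore yields

$$1\le(1-K_0a_n)^2\{1+o(a_n)\}^2+o(a_n)=1-2K_0a_n+o(a_n), \tag{8}$$

which is false for large $n$. Hence $e_n=O(n^{-\beta})$. ∎

For a linear trend $\theta_n=\lambda n+\rho$ we have $d_n=-\rho/n$. The exponent in (6) is then $\min(\alpha,2-2\alpha)$, and it may be taken to be $\alpha$ if $\rho=0$. This is Corollary 1 of [3].

For the next two sections, note what the second step has shown. If $a_n$ is given by (4), $K$ and $\beta$ are positive, and finite numbers $e_n\ge0$ satisfy

$$e_{n+1}^2\le(1-Ka_n)^2\{(1+n^{-1})e_n+O(a_nn^{-\beta})\}^2+O(a_nn^{-2\beta}) \tag{9}$$

for large $n$, then $e_n=O(n^{-\beta})$.

**3. The Robbins-Monro method without correction.** Keep $M$ and $M_n$ as above, and consider the ordinary procedure

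$$x_{n+1}=x_n-a_ny_n, \tag{10}$$

in which $y_n$ has conditional mean $M_n(x_n)$ and conditional variance at most $\sigma^2$.

THEOREM 2. *In the scheme* (10), *assume $E[x_1^2]<\infty$,* (3), (4), *and $\theta_{n+1}-\theta_n=O(n^{-\omega})$ with $\omega>\alpha$. Then* (6) *holds.*

PROOF. When $K_1a_n\le\frac12$, the conditional mean of $x_{n+1}-\theta_{n+1}$ has absolute value at most

$$(1-K_0a_n)|x_n-\theta_n|+|\theta_{n+1}-\theta_n|\le(1-K_0a_n)\{|x_n-\theta_n|+2|\theta_{n+1}-\theta_n|\}.$$

The conditional variance is at most $\sigma^2a_n^2$. Thus $e_n=\|x_n-\theta_n\|$ satisfies (9) with $K=K_0$ and the $\beta$ of (6). ∎

**4. The Kiefer-Wolfowitz case.** Now let $M$ be three times differentiable with its maximum at $\theta_1$, and define $M_n$, $x_n^*$ and $d_n$ by the formulas of Section 2. The procedure is

$$x_{n+1}=x_n^*+a_n(y_{2n}^*-y_{2n-1}^*)/c_n. \tag{11}$$

The two observations are conditionally independent, with conditional means $M_{n+1}(x_n^*+c_n)$ and $M_{n+1}(x_n^*-c_n)$ respectively, and conditional variances at most $\sigma^2$.

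THEOREM 3. *In the scheme* (11), *assume $E[x_1^2]<\infty$,* (4) *and* (5). *Let* (3) *hold with $-M'$ in place of $M$, let $|M'''|\le K_2$, and let $c_n=c/n^\gamma$ with $c>0$ and $0<\gamma<\frac12\alpha$. Then*

$$E[(x_n-\theta_n)^2]=O(n^{-2\beta}),\qquad\text{where }\ \beta=\min(\tfrac12\alpha-\gamma,\ 2\gamma,\ \omega-\alpha).$$

PROOF. By Taylor's formula, $\{M(x+c_n)-M(x-c_n)\}/c_n$ differs from $2M'(x)$ by at most $\frac13K_2c_n^2$. Put $u_n=x_n^*-\theta_{n+1}$ again. When $2K_1a_n\le\frac12$, the conditional mean of $x_{n+1}-\theta_{n+1}$ has absolute value at most

$$(1-2K_0a_n)|u_n|+\tfrac13K_2a_nc_n^2\le(1-2K_0a_n)\{|u_n|+K_2a_nc_n^2\}.$$

The conditional variance is at most $2\sigma^2a_n^2/c_n^2=O(a_nn^{-2\beta})$. Since $|d_n|+K_2a_nc_n^2=O(a_nn^{-\beta})$, the numbers $e_n=\|x_n-\theta_n\|$ satisfy (9) with $K=2K_0$. ∎

Theorem 3 of [3] assumes $\frac16\alpha\le\gamma<\alpha-\frac12$. In that range $0<\frac12\alpha-\gamma\le2\gamma$, so the middle term of the minimum can be dropped and Dupač's two rates result.

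**5. Mean convergence without Dvoretzky's theorem.** For general steps, Dupač deduces convergence of the scheme (1) from Dvoretzky's theorem, assuming also $\sum a_n^2<\infty$ ([3], Theorem 4). The mean-square assertion follows directly from (7), with this assumption weakened to $a_n\to0$. His other assertion there, convergence with probability one, is not reproved here.

THEOREM 4. *In the scheme* (1), (2), *assume $E[x_1^2]<\infty$,* (3), *and*

$$a_n\to0,\qquad na_n\to\infty,\qquad d_n=o(a_n).$$

*Then $E[(x_n-\theta_n)^2]\to0$.*

PROOF. As before, each $e_n$ is finite and (7) holds for large $n$. Suppose that $e_m>\epsilon>0$ for infinitely many $m$. For each such $m$, let $n+1$ be an index maximizing $ke_k$ over $1\le k\le m$. Then $(n+1)e_{n+1}>m\epsilon$, so $e_{n+1}>\epsilon$, and $n\to\infty$ as $m\to\infty$. Maximality also gives $e_n/e_{n+1}\le1+n^{-1}=1+o(a_n)$. Dividing (7) by $e_{n+1}^2$ along these $n$, we reach the contradiction (8) once more. ∎
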